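# Compressive Sensing in the Hermite Transform Basis without the Logarithmic Factor: Reconstruction of Randomly Supported Signals from Random Samples

Claude

*Autonomous unpublished manuscript*

*Abstract*—A signal with $K$ nonzero coefficients in the discrete Hermite transform of length $M$ is observed at uniformly random Gauss–Hermite nodes. It is assumed that $M^\eta\le K\le M^{1-\eta}$, that the component orders are uniformly random below $\beta M$, and that the component magnitudes lie within a fixed ratio, where $\eta>0$ and $\beta<1$ are fixed. We prove that $O(K)$ samples suffice for exact reconstruction in polynomial time, with probability tending to one. Noise is also allowed if it has no large Hermite coefficient and its relative level $\sigma$ is below a fixed negative power of $\log M$. Then $O(K+K\log M/\log(1/\sigma))$ samples give relative error $O(\sigma)$. For Gaussian noise and uniformly distributed amplitudes, no estimator can use a smaller order of samples. The proof shows that the turning points of the Hermite functions provide a form of spatial coupling, with no design of the measurements.

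## I. INTRODUCTION

HERMITE functions are well localized in both time and frequency, and their values at the zeros of a Hermite polynomial form an orthogonal transform. Sparse Hermite expansions occur in the processing of ECG, image and radar signals [1], and in uncertainty quantification with Gaussian inputs [2], [3]. Brajović, Orović, Daković and Stanković [1] studied how many of the $M$ samples must be available, at random positions, to reconstruct a signal with $K$ components. They modelled the missing samples as Gaussian noise of equal variance at all non-signal positions, and proposed a threshold followed by pseudo-inversion. For components of comparable size, this model predicts a requirement of order $K\log M$ samples. The closest rigorous result for the same sampling scheme is due to Guo, Narayan, Zhou and Chen [3]. It covers all sparse signals simultaneously, and requires $M^{2/3}K$ samples times logarithmic factors.

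The order $K\log M$ is familiar in compressive sensing. It is the classical bound for random Fourier samples [4]. For noisy Gaussian measurements, fewer samples carry enough information, but Gamarnik and Zadik conjecture that no efficient algorithm can exploit this [5]. The logarithm can be removed by designing the measurements. Examples are aliasing patterns for exactly sparse spectra [6] and the band-structured, or *spatially coupled*, random matrices of [7]–[9]. Javanmard and Montanari [10] noted that point samples of a Fourier-sparse signal lack this band structure. They replaced them by Gabor measurements and obtained numerical evidence of optimal rates.

We show that in the Hermite basis no design is needed. For a random support of polynomial size in a band $[0,\beta M)$, $\beta<1$, and amplitudes of comparable size, $O(K)$ uniformly random samples allow exact reconstruction in polynomial time. For small noise without large Hermite coefficients, the same algorithm attains the information-theoretic order of the number of samples. We know of no earlier result of this kind for uniformly random point samples in a classical orthogonal basis.

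The gain comes from a feature that the equal-variance model leaves out. A Hermite function is exponentially small beyond its turning point, so a node sees only the components of sufficiently high order. Suppose that the components are removed in decreasing order. Then the nodes just inside the current turning point carry little interference. Each dyadic range of distances from that point contributes about equally to the signal-to-noise ratio of a weighted detector, and the number of such ranges cancels the factor $\log M$. Successive cancellation has been used for signals with a ranked power profile [11]. The moving decoding front and the weighting by the inverse residual variance are taken from spatial coupling [8], [9].

Two difficulties are specific to the present setting. Near a turning point, neighbouring orders are almost indistinguishable, so the detector finds each order only approximately. Also, the amplitudes must be estimated from $O(K)$ samples, where the usual matrix concentration inequalities lose a logarithm.

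Section II gives the background and the main theorem. Section III analyses weighted least squares with missing samples. Section IV presents the detector, the reconstruction algorithm and the matching lower bound. Section V gives examples, and Section VI concludes.

## II. THEORETICAL BACKGROUND

### A. Discrete Hermite transform

Let $\psi_p$ be the orthonormal Hermite functions, let $t_1,\dots,t_M$ be the zeros of $\psi_M$, and let $\lambda_m=1/(M\psi_{M-1}(t_m)^2)$. The matrix

$$U_{mp}=\sqrt{\lambda_m}\,\psi_p(t_m),\qquad 0\le p<M,$$

is orthogonal. We rescale the nodes and the turning points as

$$s_m=\frac{t_m}{\sqrt{2M}}\in(-1,1),\qquad x_p=\sqrt{\frac{2p+1}{2M}} .$$

The three-term recurrence reads $\operatorname{diag}(s_m)U=UJ$. Here $J$ is symmetric and tridiagonal, with zero diagonal and $J_{p,p+1}=\frac12\sqrt{(p+1)/M}$. A function $h$ acts on vectors of samples as $\operatorname{diag}(h(s_m))$, and we write

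$$G^h=U^ThU=h(J).$$

The Euclidean and operator norms are denoted by $\|\cdot\|$, and the unit vectors by $\mathbf 1_p$. For a finite sequence $a$, put $\hat a(\phi)=\sum_k a_ke^{ik\phi}$.

We use the following classical estimates [12], [13], in which $\nu=2p+1$. For all $t$, $\psi_p(t)^2\le C(1+|\nu-t^2|)^{-1/2}$. For $|t|\ge\sqrt\nu+1$, $|\psi_p(t)|\le C\exp(-(|t|-\sqrt\nu)^{3/2}/C)$. For $0\le t=\sqrt\nu\cos\phi\le\sqrt\nu-\nu^{-1/6}$,

$$\psi_p(t)=\sqrt{\tfrac2\pi}\,(\nu-t^2)^{-1/4}\cos\frac{\nu(2\phi-\sin2\phi)-\pi}{4}+O\big(\nu^{1/2}(\nu-t^2)^{-7/4}\big).\tag{1}$$

Further, $\lambda_m\le CM^{-1/2}\max(1-|s_m|,M^{-2/3})^{-1/2}$ [14], and the $s_m$ are $1/M$-separated by Sturm comparison. Hence, for fixed $\beta<1$, large $M$ and $p\le(1+\beta)M/2$,

$$U_{mp}^2\le CE_{mp},\qquad E_{mp}:=\frac1M\Big(\frac1M+|x_p^2-s_m^2|\Big)^{-1/2},\tag{2}$$

$$|U_{mp}|\le e^{-M^{1/5}}\quad\text{if } |s_m|\ge x_p+M^{-1/4}.\tag{3}$$

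Since the $x_p^2$ have spacing $1/M$,

$$\sum_pE_{mp}\le C,\qquad \sum_pE_{mp}^2\le \frac{C\log M}{M}.\tag{4}$$

We also use the Turán–Nazarov inequality [15]. If $a$ has at most $j$ nonzero entries and $F$ is a measurable subset of an interval $I$, then $\sup_I|\hat a|\le(C|I|/|F|)^{j-1}\sup_F|\hat a|$. Take for $F$ the part of a subinterval $I'$ on which $|\hat a|^2$ is at most twice its mean over $I'$. This gives

$$\sup_I|\hat a|^2\le C_j\Big(\frac{|I|}{|I'|}\Big)^{2j-2}\frac1{|I'|}\int_{I'}|\hat a|^2 .\tag{5}$$

### B. Compressive sensing model and the main result

Fix $\beta,\eta\in(0,1)$ and $D\ge1$. Let $N=\lfloor\beta M\rfloor$ and $M^\eta\le K\le M^{1-\eta}$. The support $\mathbf P$ of the coefficient vector $c\in\mathbb R^M$ is a uniformly random $K$-subset of $\{0,\dots,N-1\}$, and $1\le|c_p|\le D$ for $p\in\mathbf P$. The normalized samples $y_m=\sqrt{\lambda_m}f(t_m)$ of the observed signal $f$ are

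$$y=U(c+e),\qquad \|e\|\le\sigma\sqrt K,\qquad\|e\|_\infty\le\sigma.\tag{6}$$

The last condition prevents the noise from imitating a component. The amplitudes and the noise are otherwise arbitrary and may depend on $\mathbf P$. The available positions form a uniformly random set $\mathbf M_A$ of size $M_A$, independent of $(c,e)$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $M\to\infty$.

**Theorem 1.** *There are a constant $C_0=C_0(\beta,\eta,D)$ and a randomized algorithm with the following property. Suppose that $0\le\sigma\le(\log M)^{-C_0}$ and*

$$M_A\ge C_0K\Big(1+\frac{\log M}{\log(1/\sigma)}\Big),\tag{7}$$

*where the fraction is zero for $\sigma=0$. Given the model parameters and the available samples, the algorithm returns $\hat{\mathbf P}$ and $\hat c$ after $M^{O(1)}$ arithmetic operations, and:*

*(a) W.h.p., $\{p\in\mathbf P:p\ge\sigma^3M\}\subseteq\hat{\mathbf P}\subseteq\mathbf P$. If $\sigma=0$, then w.h.p. $\hat c=c$.*

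*(b) For every $\epsilon\in(0,1)$, $\|\hat c-c\|\le5\epsilon^{-1/2}\sigma\sqrt K$ with probability at least $1-\epsilon-o(1)$.*

### C. Parameters and elementary reductions

Put

$$L=\lceil2/\eta\rceil,\qquad A=48L+10,\qquad R=12A,\qquad d=\lfloor M^{\eta/100}\rfloor,$$

$$\tau=\big\lfloor\min(M^\gamma,\sigma^{-1/(13A)})\big\rfloor,\qquad w=\tau^3,\qquad\Delta=\tau^{-12}.$$

Thus $K\ge d^{100}$, $M/K\ge d^{100}$ and $\sigma\le\tau^{-13A}$. For $C_0\ge14A$ we also have $\tau\ge\log M$.

From now on $M$ is large. The constants $C$ and the exponents in $\tau^{O(1)}$ depend only on $\beta,\eta,D$. Finitely many such exponents occur, and $\gamma>0$ is chosen so small that *every factor $\tau^{O(1)}$ below is at most $d^{1/100}$*. The constant $C_0$ is chosen after $\gamma$. Contributions bounded by (3) are smaller than every power of $1/M$, and will be called negligible.

*1) The support.* Let $S$ contain each order below $N$ independently with probability $\rho=2K/N$. We couple $S$ with $\mathbf P$, independently of the sample positions, so that $\mathbf P\subseteq S$ whenever $|S|\ge K$. Call $p\in S$ *isolated* if no other point of $S$ lies within distance $d$. Let $S^+$ be the set of orders within distance $w$ of $S$. W.h.p.:

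- **(S1)** $K\le|S|\le3K$ and $\min S\ge N/(K\tau)$. In particular, $p\ge d^{20}$ and $x_p\ge K^{-2/3}$ for $p\in S$.
- **(S2)** Every interval of length $d^2$ contains at most $L$ points of $S$.
- **(S3)** At most $K/d$ points of $S$ are not isolated.
- **(S4)** Every interval of length $l\ge1/d$ contains at most $CKl$ of the numbers $x_p$, $p\in S$.

The size of $S$ and (S4) follow from Chernoff's bound. The other assertions follow from first moments. The expected number of points below $N/(K\tau)$ is $O(1/\tau)$. The expected number of $(L+1)$-tuples of diameter at most $d^2$ is at most $M(\rho d^2)^L=o(1)$. The expected number of non-isolated points is at most $CK\rho d$.

*2) The samples.* A *Bernoulli set of rate $\alpha$* contains each node independently with probability $\alpha$. The algorithm uses mutually independent Bernoulli sets:

- one set $\Omega$ of rate $\alpha=C_1K/M$;
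- two families $\mathcal F_1,\mathcal F_2$, each consisting of $2\lceil20\log M\rceil+1$ sets of rate $\alpha'=C_2K/(M\log\tau)$.

The constants $C_1,C_2$ are fixed below. By (7) and Chernoff's bound, the union of these sets has w.h.p. at most $M_A$ elements. The algorithm generates the sets on abstract labels and maps their union into $\mathbf M_A$ by a uniformly random injection. Since $\mathbf M_A$ is uniform, this reproduces their joint law outside an event of probability $o(1)$.

Write $\|v\|_\Omega^2=\alpha^{-1}\sum_{m\in\Omega}v_m^2$. Its expectation is $\|v\|^2$, so w.h.p.

$$\|Ue\|_\Omega^2\le\tau\sigma^2K.\tag{8}$$

For $j=1,2$, let $\operatorname{med}_j(v)$ be the median of the sums $\frac1{\alpha'}\sum_{m\in F}v_m$ over $F\in\mathcal F_j$. This is the median-of-means estimator [16]. If $v$ is independent of $\mathcal F_j$, the inequalities of Chebyshev and Hoeffding give

$$\Big|\operatorname{med}_j(v)-\sum_mv_m\Big|\le\frac{2\|v\|}{\sqrt{\alpha'}}\quad\text{with probability at least }1-M^{-5}.\tag{9}$$

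## III. ANALYSIS OF MISSING SAMPLES

For a unit component of order $q$, the zero-filled coefficient $\sum_{m\in\mathbf M_A}U_{mp}U_{mq}$ at $p\ne q$ has variance

$$\frac{M_A(M-M_A)}{M(M-1)}\sum_mU_{mp}^2U_{mq}^2 .$$

The variance formula of [1] results when the last sum is replaced by its average over $p$, which is $1/M$. This replacement hides the triangular structure (3). To exploit that structure we weight the nodes.

### A. Weighted products of Hermite functions

Call a weight $h$ *admissible at $p$* if $d^{10}\le p\le N+d^2$ and the function $h(x_p\,\cdot)$ has support radius and $C^4$ norm at most $\tau^{O(1)}$. Put

$$h_p(k)=\frac1{2\pi}\int_{-\pi}^{\pi}h(x_p\cos\phi)e^{-ik\phi}\,d\phi .$$

Integration by parts gives

$$|h_p(k)|\le C\|h(x_p\,\cdot)\|_{C^j}(1+|k|)^{-j},\qquad j\le4.\tag{10}$$

**Lemma 1.** *If $h$ is admissible at $p$, then*

$$\sum_q|G^h_{pq}-h_p(q-p)|\le d^{-3},\qquad\sum_{|q-p|>d/2}|G^h_{pq}|\le d^{-2}.\tag{11}$$

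*For $u$ supported within distance $d^2$ of $p$,*

$$\Big|u^TG^hu-\frac1{2\pi}\int_{-\pi}^\pi h(x_p\cos\phi)|\hat u(\phi)|^2d\phi\Big|\le d^{-2}\|u\|^2.\tag{12}$$

*Proof.* Write $h(x_ps)=\int\varphi(t)e^{its}dt$. Admissibility gives $\int(1+t^2)|\varphi(t)|\,dt\le\tau^{O(1)}$. Extend $\tilde J=J/x_p$ by zero to $\ell_2(\mathbb Z)$, and let $J_0$ be the matrix on $\mathbb Z$ with entries $1/2$ next to the diagonal. Since $M-p\ge M/C$, for all $q\in\mathbb Z$ we have

$$|\tilde J_{q,q+1}-\tfrac12|\le C(1+|q-p|)/p.$$

The vector $v=e^{itJ_0}\mathbf 1_p$ has $\hat v(\phi)=e^{it\cos\phi}e^{ip\phi}$, so $\sum_q(q-p)^2|v_q|^2\le t^2$. Duhamel's formula yields

$$\|(e^{it\tilde J}-e^{itJ_0})\mathbf 1_p\|\le C(|t|+t^2)/p.$$

After integration against $\varphi$, the sequence $G^h_{pq}-h_p(q-p)$ has $\ell_2$ norm at most $\tau^{O(1)}/p$. Its $\ell_1$ norm over $0\le q\le2p$ is therefore at most $\tau^{O(1)}p^{-1/2}$.

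For the range $q>2p$, let $Y=\operatorname{diag}(\sqrt{q+1})_{0\le q<M}$. The entries of the commutator $[Y,\tilde J]$ are at most $p^{-1/2}/4$. Hence $\|[Y,e^{it\tilde J}]\|\le|t|p^{-1/2}$, and

$$\sum_q\big(\sqrt{q+1}-\sqrt{p+1}\big)^2(G^h_{pq})^2\le\tau^{O(1)}/p.$$

By Cauchy–Schwarz and $\log M\le\tau$, we get $\sum_{q>2p}|G^h_{pq}|\le\tau^{O(1)}p^{-1/2}$. Together with (10) and $p\ge d^{10}$, this proves (11).

The same argument applies to the rows $q$ with $|q-p|\le d^2$, and for them $|h_q(k)-h_p(k)|\le\tau^{O(1)}d^{-8}$. On this window, the difference between $G^h$ and the Toeplitz matrix $(h_p(q-q'))$ is thus symmetric, with absolute row sums at most $2d^{-3}$. This proves (12). ∎

### B. Conditioning of the sampled transform

A rough upper bound will be sufficient.

**Lemma 2.** *W.h.p., $\|Uu\|_\Omega\le\tau^{5/2}\|u\|$ for all $u$ supported in $S^+$.*

*Proof.* Independent positive semidefinite matrices $Y_m$ of size at most $M$ satisfy [17]

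$$\mathbb E\Big\|\sum Y_m\Big\|\le2\Big\|\sum\mathbb EY_m\Big\|+C\log M\;\mathbb E\max_m\|Y_m\|.$$

Apply this, conditionally on $S$, to the sampled rows of $U$ restricted to $S^+$. The expected squared operator norm is at most $2+C\log M\;\mathbb E\max_{m\in\Omega}Z_m$, where

$$Z_m=\alpha^{-1}\sum_{p\in S}\sum_{|q-p|\le w}U_{mq}^2.$$

By (2) and (4), $\mathbb EZ_m\le Cw$ and $\operatorname{Var}Z_m\le Cw^2(\log M)/K$. Thus

$$\mathbb E\max_{m\in\Omega}Z_m\le Cw+\Big(\alpha\sum_m\operatorname{Var}Z_m\Big)^{1/2}\le Cw\sqrt{\log M}.$$

Since $w(\log M)^{3/2}=o(\tau^5)$, Markov's inequality completes the proof. ∎

The lower bound must not lose a logarithm. We use the standard splitting of multiplication by a Bernoulli variable into parts that raise, lower and preserve the polynomial degree [18].

**Lemma 3.** *Let $\xi_1,\dots,\xi_M$ be independent Bernoulli variables with mean $\alpha\le1/2$. Let $\Lambda\ge1$ and $0<\mu\le\kappa=2^{-11}/\Lambda$. Suppose that vectors $v_m$ of dimension at most $M$ satisfy $\alpha\sum v_mv_m^T\preceq\Lambda I$ and $\|v_m\|^2\le\kappa$. Suppose also that, for each $n$, at most $\mu/\alpha$ indices $m$ have $|\langle v_m,v_n\rangle|>\mu$. Then*

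$$X:=\sum_m(\xi_m-\alpha)v_mv_m^T\succeq-\tfrac14I$$

*with probability at least $1-4M\exp(-\sqrt{\kappa/\mu}/C)$.*

*Proof.* Put $\varsigma=\sqrt{\alpha(1-\alpha)}$. Expand a vector-valued function of $\xi$ in the orthonormal basis as $F=\sum_TF_T\prod_{m\in T}(\xi_m-\alpha)/\varsigma$. We have $(\xi_m-\alpha)^2=\varsigma^2+(1-2\alpha)(\xi_m-\alpha)$. Therefore multiplication by $X$ equals $\mathcal C+\mathcal C^*+\mathcal D$, where

$$(\mathcal CF)_T=\varsigma\sum_{m\in T}v_mv_m^TF_{T\setminus m},\qquad(\mathcal DF)_T=(1-2\alpha)\sum_{m\in T}v_mv_m^TF_T.$$

Let $F$ have degree at most $k=\lfloor\kappa/\mu\rfloor$. Expand $\|\mathcal CF\|^2$ and bound each product $|\langle v_m,F_{T\setminus m}\rangle\langle v_n,F_{T\setminus n}\rangle|$ by the mean of the two squares. This gives

$$\|\mathcal CF\|^2\le\alpha\sum_T\sum_m\Big(\|v_m\|^2+\sum_{n\in T}|\langle v_m,v_n\rangle|\Big)\langle v_m,F_T\rangle^2 .$$

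For fixed $n$, the hypotheses give $\alpha\sum_m|\langle v_m,v_n\rangle|\langle v_m,F_T\rangle^2\le(\mu\Lambda+\mu\kappa^2)\|F_T\|^2$. Hence

$$\|\mathcal CF\|^2\le3\kappa\Lambda\|F\|^2\le2^{-8}\|F\|^2.$$

Also $0\preceq\mathcal D\preceq k\kappa I$ on functions of degree at most $k$. So the compression $X_k$ of $X$ to these functions has spectrum in $[-1/8,k]$.

Let $Q$ be the Chebyshev polynomial of degree $k$ rescaled to this interval. For a constant vector $z$ we have $Q(X)z=Q(X_k)z$, because multiplication by $X$ raises the degree by at most one. Therefore $\mathbb E\operatorname{tr}Q(X)^2\le M$. On the other hand, $Q(\lambda)^2\ge\frac14e^{\sqrt k/C}$ for $\lambda\le-1/4$. Markov's inequality gives the claim. ∎

We apply this lemma to systems built from a few neighbouring Hermite functions. A *local system* consists of the following non-random data:

- a weight with $0\le\chi(s_m)\le1$;
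- a set $\mathcal I\subseteq\{0,\dots,N-1\}$;
- matrices $\Phi_p=\sqrt\chi\,UB_p$, $p\in\mathcal I$, where $B_p$ has at most $R$ columns, is supported on rows $p,\dots,p+R-1$, and has norm at most $\tau^{O(1)}$.

Put $\Gamma_p=\Phi_p\Phi_p^T$, and let $\Phi$ be the concatenation of the $\Phi_p$ with $p\in S\cap\mathcal I$.

**Lemma 4.** *Let $\Lambda\ge1$ be a constant and $C_1\ge C\Lambda^2$. Consider at most $M$ local systems. Suppose that each satisfies $\sum_p\Gamma_p(m,m)\le\Lambda$ for all $m$, and $\|\Phi\|^2\le\Lambda$ under (S1)–(S4). Then w.h.p. all of them satisfy*

$$\|\Phi a\|_\Omega^2\ge\|\Phi a\|^2-\tfrac13\|a\|^2\quad\text{for all }a.$$

*Proof.* *1) Peaks.* For $\zeta\in\{d^{-1},d^{-6}\}$, call $(m,p)$ a $\zeta$-peak if $E_{mp}>\zeta K/M$. Equivalently,

$$M^{-1}+|x_p^2-s_m^2|<\omega:=(\zeta K)^{-2}.$$

Peaks exist only if $\omega>1/M$. A fixed node lies in at most $CM\omega$ peaks, and over them $\sum_pE_{mp}\le C\sqrt\omega$. Over the peaks of a fixed order, $\sum_mE_{mp}\le C\sqrt\omega/x_p$, by the separation of the nodes.

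Let $\mathcal B$ be the set of nodes that form a $d^{-1}$-peak with some $p\in S$. Then $\alpha\,\mathbb E|\mathcal B|\le Cd^2$, so w.h.p. $\alpha|\mathcal B|\le d^{5/2}$. The number of $p\in S$ forming a $d^{-6}$-peak with a given node is binomial with mean at most $Cd^{12}/K$. W.h.p. it is at most $\log M$ for every node. These two events do not depend on the local system.

*2) Correlations of rows.* Obtain $\Phi^\zeta$ from $\Phi$ by setting row $m$ of $\Phi_p$ to zero at every $\zeta$-peak $(m,p)$. Put

$$\Gamma^\zeta=\Phi^\zeta(\Phi^\zeta)^T,\qquad\bar\Gamma=\rho\sum_{p\in\mathcal I}\Gamma_p.$$

By (2), $|\Gamma_p(m,n)|\le\tau^{O(1)}\sqrt{E_{mp}E_{np}}$. So $\Gamma^\zeta(m,n)$ is a sum of independent terms bounded by $\tau^{O(1)}\zeta\alpha$. By (4), its variance is at most $\tau^{O(1)}\alpha^2/K$. By Cauchy–Schwarz, its mean differs from $\bar\Gamma(m,n)$ by at most $\tau^{O(1)}\alpha\omega^{1/4}$. Bernstein's inequality gives

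$$|\Gamma^\zeta(m,n)-\bar\Gamma(m,n)|\le\alpha\sqrt\zeta$$

except with probability $e^{-d^{1/3}}$. W.h.p. this holds for all pairs and all systems.

Now $\bar\Gamma(m,m)\le\rho\Lambda$ and $\|\bar\Gamma\|\le\rho\|\sum_pB_pB_p^T\|\le\tau^{O(1)}\alpha$. The second bound also controls the Euclidean norm of each row of $\bar\Gamma$. With $\kappa=2^{-11}/\Lambda$ and $C_1\ge C\Lambda^2$, we obtain

$$|\Gamma^\zeta(m,n)|\le\kappa\alpha,\qquad\#\{n:|\Gamma^\zeta(m,n)|>2\alpha\sqrt\zeta\}\le d^7.\tag{13}$$

*3) Removal of $\mathcal B$.* Take $\zeta=d^{-6}$. By (13), the absolute row sums of $\Gamma^\zeta$ restricted to $\mathcal B\times\mathcal B$ are at most $2\alpha|\mathcal B|d^{-3}+d^7\alpha=o(1)$. The matrix $\Phi-\Phi^\zeta$ has at most $R\log M$ nonzero entries per row. By (S1), its columns have squared norm at most $\tau^{O(1)}d^6K^{-1/3}$. Its squared operator norm is at most the product of these two bounds, which is $o(1)$. Thus the rows of $\Phi$ indexed by $\mathcal B$ form a matrix of norm $o(1)$.

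*4) Sampling.* For $m\notin\mathcal B$, let $v_m$ be $\alpha^{-1/2}$ times row $m$ of $\Phi$. For $m\in\mathcal B$, put $v_m=0$. Outside $\mathcal B$ the rows of $\Phi$ and $\Phi^{1/d}$ agree. By (13), Lemma 3 applies conditionally on $S$, with $\mu=2d^{-1/2}$. Its failure probability is smaller than every power of $1/M$, and it gives $\|\Phi a\|_\Omega^2\ge\|\Phi a\|^2-(\frac14+o(1))\|a\|^2$. ∎

The choice $\chi=1$, $B_p=\mathbf 1_p$ shows that w.h.p.

$$\|Ua\|_\Omega^2\ge\tfrac23\|a\|^2\quad\text{for all $a$ supported in }S.\tag{14}$$

### C. Least squares with approximately known orders

Let $\tau^{-4}/2\le x_0\le1$. Put $\chi(s)=(s-x_0)_+^A$ for $s\le1$, and cut this function off smoothly on $[1,2]$. For a set $W$ of orders, define

$$\operatorname{Fit}(x_0,W)\in\arg\min\big\{\|\sqrt\chi\,(y-Uz)\|_\Omega:\ \operatorname{supp}z\subseteq W,\ \|z\|_\infty\le D\big\}.$$

Near $x_0$, the set $W$ may contain $2w+1$ candidates for each component, although there are only $O(1)$ samples per component. The fit still predicts the missing samples, because these candidates nearly span a space of bounded dimension $R$.

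**Proposition 5.** *Let $C_1$ be a sufficiently large constant, and prescribe at most $M/2$ values of $x_0$. W.h.p. the following holds for all of them. Let*

$$W\subseteq S\cup\{q\in S^+:x_q<x_0+4\Delta\}$$

*be any set containing every isolated $p\in\mathbf P$ with $x_p\ge x_0-\Delta$. Then $z=\operatorname{Fit}(x_0,W)$ satisfies*

$$\sum_{s_m\ge x_0+\Delta}(y-Uz)_m^2\le\tau^{-2A}K.\tag{15}$$

*If $W\subseteq S$, then also*

$$\sum_{x_p\ge x_0+\Delta}(z_p-c_p)^2\le\tau^{-2A}K.\tag{16}$$

*Proof.* *1) A local system.* Let $\mathcal I=\{p<N:x_p\ge x_0+\Delta^2\}$. For $p\in\mathcal I$, put

$$\ell=x_p-x_0,\qquad\phi_p=\arccos(x_0/x_p)\ge\sqrt{\ell/x_p}.$$

The weight $\chi$ is admissible at $p$, and $\chi(x_p\cos\phi)\ge(\ell/2)^A$ on $I'=[-\phi_p/2,\phi_p/2]$.

Let $a$ be supported on $p,\dots,p+R-1$. By (5) with $I=[-\pi,\pi]$, the integral in (12) is at least $\tau^{-O(1)}\|a\|^2$, so it dominates the error in (12). Applying (5) also with $I=[-\phi_p,\phi_p]$, we get

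$$\|a\|\le\tau^{O(1)}\|\sqrt\chi\,Ua\|,\qquad\sup_{|\phi|\le\phi_p}|\hat a(\phi)|^2\le C\ell^{-A}\sqrt{x_p/\ell}\;\|\sqrt\chi\,Ua\|^2.\tag{17}$$

We can therefore choose $B_p$ so that $\Phi_p$ has $R$ orthonormal columns. Then $\Gamma_p(m,m)$ is the maximum of $\chi(s_m)(Ua)_m^2$ over such $a$ with $\|\sqrt\chi\,Ua\|=1$.

Fix a node with $v=s_m-x_0>0$. Suppose first that $\ell\ge v+1/d$, and write $s_m=x_p\cos\phi$. Then $\nu-t_m^2\ge2M/d^2$. The phase in (1) has derivative $\phi$ with respect to $p$, and second derivative at most $1/(\nu-t_m^2)$. Freezing the amplitude and linearizing the phase over $R$ consecutive orders thus causes errors $O(d^3/M)$ relative to the amplitude, including the remainder in (1). Hence

$$(Ua)_m^2\le CE_{mp}\big(|\hat a(\phi)|^2+\|a\|^2/M\big).$$

Together with (17), this gives

$$\Gamma_p(m,m)\le CM^{-1}v^A\ell^{-A-1/2}(\ell-v)^{-1/2}.$$

The $x_p$ are $1/(2M)$-separated, so the sum over these orders is at most

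$$C\int_v^\infty v^A\ell^{-A-1/2}(\ell-v)^{-1/2}\,d\ell\le C.$$

By (2), the orders with $|x_p-s_m|<1/d$ contribute at most $\tau^{O(1)}d^{-1/2}$. Lower orders are negligible. Thus $\sum_p\Gamma_p(m,m)\le C$.

The diagonal blocks of $\Phi^T\Phi$ are identity matrices, and every block has norm at most one. By (S2), a block row has at most $L$ blocks with $|p-q|\le d$. By (11), the norms of its other blocks sum to at most $\tau^{O(1)}d^{-2}$. Hence $\|\Phi\|^2\le L+1$, and on the isolated orders $\Phi^T\Phi=I+o(1)$.

Lemma 4 now applies. Let $a=\sum_pa^{(p)}$, where $p$ runs over the isolated orders in $\mathcal I$ and $a^{(p)}$ is supported on $p,\dots,p+R-1$. Then

$$\|\sqrt\chi\,Ua\|_\Omega^2\ge\frac12\sum_p\|\sqrt\chi\,Ua^{(p)}\|^2\ge\frac14\|\sqrt\chi\,Ua\|^2.\tag{18}$$

*2) Decomposition of the error.* Put $u=z-c$ and $\mathcal E=\tau^4\Delta^A\sqrt K$. The restriction of $c$ to $W$ is feasible. Each component that it omits is either non-isolated or negligible on the support of $\chi$. By (8), (S3) and Lemma 2, the minimum in the definition of Fit is at most $\mathcal E$. Hence

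$$\|\sqrt\chi\,Uu\|_\Omega\le2\mathcal E,\qquad\|u\|_\infty\le2D.\tag{19}$$

Let $u'$ be the part of $u$ within distance $w$ of the non-isolated orders. Let $u''$ be its part within distance $w$ of the isolated orders outside $\mathcal I$. For each isolated $p\in\mathcal I$, divide Laurent polynomials:

$$\sum_{|k|\le w}u_{p+k}Z^k=\sum_{k=0}^{R-1}a^{(p)}_{p+k}Z^k+(Z-2+Z^{-1})^{R/2}\sum_{|k|\le w}b_{p+k}Z^k .$$

The first sum on the right is the Taylor polynomial of the left side at $Z=1$. For a single monomial, the quotient has binomial coefficients of size at most $(w+R)^{R-1}$. Writing $\partial^2$ for the central second difference, we obtain

$$u=a+u'+u''+\partial^Rb,\qquad\|b\|\le Cw^{R+1/2}\sqrt K.$$

The quotient vanishes when the left side is a constant. By the assumption on $W$, the vector $b$ is therefore supported on orders $q\in S^+$ with $|x_q-x_0|\le5\Delta$.

*3) The remainder terms.* We claim that $\sqrt\chi\,U(u-a)$ has size at most $C\mathcal E$ in both norms $\|\cdot\|$ and $\|\cdot\|_\Omega$. The bound of Lemma 2 holds for both.

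For $u'$, it gives $C\tau^{5/2}\sqrt{wK/d}\le\mathcal E$.

For $u''$, the nodes with $s_m\ge x_0+2\Delta^2$ are negligible, and at the other nodes $\sqrt\chi\le C\Delta^A$. This gives $C\Delta^A\tau^{5/2}\sqrt{wK}=C\mathcal E$.

For the last term, put $r=R/2$. Within distance $r$ of $q\in\operatorname{supp}b$, the entries of $J$ next to the diagonal are $x_q/2+O(\tau^4/M)$. Hence

$$\partial^Rb=\sum_qb_q(2/x_q)^r(J-x_q)^r\mathbf 1_q+b',\qquad\|b'\|\le\tau^{O(1)}\sqrt K/M.$$

The vector $b'$ contributes at most $\alpha^{-1/2}\|b'\|\le\mathcal E$. After multiplication by $U$, the main term has entries

$$\sum_{j=0}^r\binom rj(s_m-x_0)^j\sum_qU_{mq}\,b_q\,(2/x_q)^r(x_0-x_q)^{r-j}.$$

Nodes with $s_m>x_0+6\Delta$ are negligible, and $\chi$ vanishes for $s_m\le x_0$. Lemma 2, applied to each inner sum, gives the bound

$$C\tau^{5/2}(\tau^4\Delta)^{R/2}w^{R+1/2}\sqrt K=C\tau^{4-R}\sqrt K=C\mathcal E .$$

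This proves the claim.

*4) Conclusion.* By the claim and (19), all terms in (18) are at most $C\mathcal E^2$. Hence $\|\sqrt\chi\,Uu\|\le C\mathcal E$. At the nodes in (15) we have $\chi\ge\Delta^A$. The left side of (15) is thus at most $C\tau^{8-12A}K+2\sigma^2K\le\tau^{-2A}K$.

If $W\subseteq S$, then $a^{(p)}=u_p\mathbf 1_p$. For $x_p\ge x_0+\Delta$, (17) gives $\|\sqrt\chi\,U\mathbf 1_p\|^2\ge\Delta^{A+1/2}/C$. By (18) and (S3), the left side of (16) is at most $C\tau^{14-12A}K+CK/d\le\tau^{-2A}K$. ∎

## IV. DETECTION OF COMPONENTS AND THE RECONSTRUCTION ALGORITHM

### A. Detection near the turning points

Let $\tau^{-4}\le x\le\sqrt\beta$ be the position of the decoding front. Choose a smooth function $g_0$ supported in $[1/\tau,1/2]$, with $0\le g_0(v)\le v^{-1/2}$, with $g_0(v)=v^{-1/2}$ on $[2/\tau,1/4]$, and with $\|g_0\|_{C^j}\le C\tau^{j+1/2}$ for $j\le4$. Put $g(s)=g_0(1-s/x)$.

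For a coefficient vector $z$, let $z^+$ be its part with $x_q\ge x+2\Delta$. The detector is

$$T_p=\operatorname{med}_1\big(g(s_m)U_{mp}(y-Uz^+)_m\big),$$

$$\operatorname{Detect}(x,z)=\Big\{p:\ x-5\Delta\le x_p<x,\ \ |T_p|\ge\tfrac1{14}\log\tau\Big\}.$$

**Lemma 6.** *Let $C_2$ be a sufficiently large constant, and assume (S1)–(S4). Let $z$ be independent of $\mathcal F_1$ and supported in $S$, with $\|z\|_\infty\le D$ and $\|(c-z)^+\|^2\le\tau^{-2A}K$. With probability at least $1-M^{-4}$, the set $\operatorname{Detect}(x,z)$ lies in $S^+$ and contains every isolated $p\in\mathbf P$ with $x-5\Delta\le x_p<x$.*

*Proof.* Every tested order has $0<1-x_p/x\le5\tau^{-8}$.

*1) Mean value.* The statistic $T_p$ estimates $\bar T_p=(G^g(c-z^++e))_p$. The vector $c-z^+$ is supported in $S$ and bounded by $2D$. By (10) and (11),

$$\sum_{|q-p|>w}|G^g_{pq}|\le C\tau^{5/2}/w+d^{-3}=o(1),\qquad|(G^ge)_p|\le C\tau^{5/2}\sigma=o(1).$$

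Therefore $\bar T_p=o(1)$ for $p\notin S^+$, and $\bar T_p=c_pg_p(0)+o(1)$ for isolated $p\in\mathbf P$. For $3\tau^{-1/2}\le\phi\le1/2$ we have $g(x_p\cos\phi)\ge1/\phi$. Thus

$$g_p(0)\ge\frac1\pi\log\frac{\sqrt\tau}6\ge\frac17\log\tau.\tag{20}$$

*2) Variance.* Write $s=x(1-v)$ and $\tilde g(s)=g_0(v)^2v^{-1/2}\le v^{-3/2}$. On the support of $g$, (2) gives $U_{mp}^2\le C/(Mx\sqrt v)$. With $c'=c-c^+$, it follows that

$$V_p:=\sum_m\big(g(s_m)U_{mp}(y-Uz^+)_m\big)^2\le\frac C{Mx}\Big(c'^TG^{\tilde g}c'+\tau^{3/2-2A}K\Big).$$

The components of $c'$ with $x_q<x/4$ are negligible here. For the others, $\tilde g$ is admissible. Put $v_q=\max(1-x_q/x,\,1/\tau)$. Then

$$\tilde g_q(0)=\frac1\pi\int_{|s|<x_q}\frac{\tilde g(s)\,ds}{\sqrt{x_q^2-s^2}}\le C\int_{v_q}^\infty\frac{dv}{v^{3/2}\sqrt{v-v_q}}\le\frac C{v_q}.$$

For pairs of orders within distance $d$, use positivity of $G^{\tilde g}$ and (S2). For the remaining pairs, use (11). This gives

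$$c'^TG^{\tilde g}c'\le C\sum_{q\in S,\ x_q<x+2\Delta}\frac1{v_q}+\frac{CK}{d^2}\le CKx\log\tau.$$

The last step applies (S4) to each of the $O(\log\tau)$ dyadic ranges of $v_q$. Hence

$$V_p\le CK(\log\tau)/M.\tag{21}$$

*3) Threshold.* The constant in (21) does not depend on $C_2$. By (9), $|T_p-\bar T_p|\le2\sqrt{C/C_2}\,\log\tau\le\frac1{20}\log\tau$ for large $C_2$. With (20) and a union bound over $p$, this proves the lemma. ∎

The squared mean in (20) grows as $\log^2\tau$, while the variance in (21) grows only as $\log\tau$. This is why the number of samples may be divided by $\log\tau$.

### B. Determination of the exact orders

The detector locates an isolated component only to within distance $w$, and it may miss the other components. A local test resolves both defects.

For an interval $I$, let $h$ be a fixed smooth bump rescaled to $I$, with $0\le h\le1$ and $h=1$ on the middle third of $I$. The procedure $\operatorname{Test}(q,I,z)$ computes

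$$\tilde b_p=(G^hz)_p+\operatorname{med}_2\big(h(s_m)U_{mp}(y-Uz)_m\big),\qquad|p-q|\le d^2/4 .$$

These numbers estimate $(G^h(c+e))_p$. The procedure then finds a vector $v$ minimizing $\max_p|\tilde b_p-(G^hv)_p|$. The minimum is over vectors with at most $L$ nonzero entries, all bounded by $D$ and within distance $d^2/2$ of $q$. The order $q$ is accepted if $|v_q|\ge1/2$.

**Lemma 7.** *Assume (S2). Let $h$ be admissible at all orders within distance $d^2$ of $q$, and let $h(x_q\cos\phi)=1$ on an arc of length $\theta\le1$. Suppose that $|\tilde b_p-(G^hc)_p|\le\delta$ for $|p-q|\le d^2/4$, where $\delta\ge1/d$. Then*

$$|v_q-c_q|^2\le C\delta\,\theta^{-4L}.$$

*Proof.* Let $c^\circ$ be the restriction of $c$ to the orders within distance $d^2/2$ of $q$. It is feasible by (S2), and its objective value is at most $C\delta$ by (11). Thus $u=v-c^\circ$ has at most $2L$ nonzero entries, and $|(G^hu)_p|\le C\delta$ for $|p-q|\le d^2/4$.

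Suppose that $u_q\ne0$. Split the support of $u$ at all gaps longer than $d$, and let $u'$ be the piece containing $q$. Its support has diameter at most $2Ld$. By (11), $|(G^hu')_p|\le C\delta$ on this support, so $u'^TG^hu'\le C\delta$. By (12), the integral of $|\hat u'|^2$ over the given arc is at most $C\delta$. Now (5) gives $u_q^2\le\sup|\hat u'|^2\le C\delta\theta^{-4L}$. ∎

### C. The reconstruction procedure

Let $\operatorname{LS}(W)$ minimize $\|y-Uz\|_\Omega$ over all $z$ supported in $W$. This is the pseudo-inversion used in [1]. Put $x_{\rm end}=\max(\sigma^{3/2},d^8/\sqrt M)$.

**Input:** the parameters $M,K,\sigma,\beta,\eta,D$, the positions $\mathbf M_A$ and the available samples.

1. Form $\Omega,\mathcal F_1,\mathcal F_2$. Set $\hat{\mathbf P}\leftarrow\emptyset$ and $x\leftarrow\sqrt\beta$.
2. **While** $x\ge\tau^{-4}$:
   - $z\leftarrow\operatorname{Fit}(x+\Delta,\hat{\mathbf P})$
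   - $W\leftarrow\operatorname{Detect}(x,z)$
   - $z\leftarrow\operatorname{Fit}(x-4\Delta,\hat{\mathbf P}\cup W)$
   - Add to $\hat{\mathbf P}$ each $q$ with $x-\Delta\le x_q<x$ that is accepted by $\operatorname{Test}(q,[x-3\Delta,x-2\Delta],z)$.
   - $x\leftarrow x-\Delta$
3. **While** $x\ge x_{\rm end}$:
   - $z\leftarrow\operatorname{LS}(\hat{\mathbf P})$
   - Add to $\hat{\mathbf P}$ each $q$ with $x/2\le x_q<x$ that is accepted by $\operatorname{Test}(q,[x/8,x/4],z)$.
   - $x\leftarrow x/2$

**Output:** $\hat{\mathbf P}$ and $\hat c=\operatorname{LS}(\hat{\mathbf P})$.

*Proof of Theorem 1.* The values of $x$ are not random. Consider an idealized run in which every pass starts from the correct set $\{p\in\mathbf P:x_p\ge x\}$. If each idealized pass returns the next correct set, then by induction the actual run coincides with the idealized one.

In an idealized pass, the input of Detect depends only on the signal and $\Omega$. The input of Test depends only on the signal, $\Omega$ and $\mathcal F_1$. Hence (9) applies, even though every pass uses the same samples. Fewer than $M^3$ medians are computed, so w.h.p. all of them obey (9). We also assume (S1)–(S4), (8), (14) and the conclusion of Proposition 5.

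*1) The first loop.* By (16), the first fit satisfies the hypothesis of Lemma 6. Therefore $\hat{\mathbf P}\cup W$ satisfies the hypothesis of Proposition 5 with $x_0=x-4\Delta$. By (15), the residual of the second fit has energy at most $\tau^{-2A}K$ on $I=[x-3\Delta,x-2\Delta]$.

For nodes in $I$ and the orders $p$ used by Test, (2) gives $U_{mp}^2\le C/(M\sqrt{x\Delta})\le C\tau^8/M$. Thus (9)–(11) yield

$$|\tilde b_p-(G^hc)_p|\le C\tau^{4-A}\sqrt{\log\tau}+C\Delta^{-2}\sigma\le\tau^{5-A}.$$

Lemma 7 with $\theta=\Delta/3$ gives $|v_q-c_q|^2\le C\tau^{5-A+48L}=o(1)$. So Test accepts $q$ exactly when $q\in\mathbf P$.

*2) The second loop.* Let $c''$ be the part of $c$ with $x_p<x$. Least squares is an orthogonal projection in $\|\cdot\|_\Omega$, so (14) gives

$$\|z-c\|\le\|c''\|+2\|Uc''\|_\Omega+2\|Ue\|_\Omega.\tag{22}$$

We have $\mathbb E\|Uc''\|_\Omega^2=\mathbb E\|c''\|^2\le CKx^2$. There are $O(\log M)$ passes and $\tau\ge\log M$. By Markov's inequality, w.h.p. both squared norms are at most $\tau^2Kx^2$ in every pass. Hence

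$$\|y-Uz\|^2\le C(\tau^2x^2+\tau\sigma^2)K.$$

The tested orders satisfy $q\ge d^{15}$, so the bump on $[x/8,x/4]$ is admissible. On its support, $U_{mp}^2\le C/(Mx)$. Since $\sigma^{3/2}\le x<\tau^{-4}$,

$$|\tilde b_p-(G^hc)_p|\le C\big((\tau^2x+\tau\sigma^2/x)\log\tau\big)^{1/2}+C\sigma\le\tau^{-1/2}.$$

Lemma 7 with $\theta=1/24$ shows again that every decision is correct.

*3) The output.* At termination, only components with $x_p<x_{\rm end}$ can be missing. If $x_{\rm end}=d^8/\sqrt M$, there are none, by (S1). Otherwise their orders are below $\sigma^3M$ and their expected energy is at most $CK\sigma^3$. In either case, w.h.p. $\|c''\|$ and $\|Uc''\|_\Omega$ are at most $\sigma\sqrt K$. Also $\|Ue\|_\Omega\le\epsilon^{-1/2}\sigma\sqrt K$ with probability at least $1-\epsilon$. Now (22) proves (a) and (b).

*4) Complexity.* There are at most $M$ passes. Fit is a convex quadratic program over a box. Test consists of at most $(d^2+1)^L\le M$ linear programs in $L$ variables. Additive errors $1/M$ in the objective values of Fit and Test do not affect the estimates above. The procedure LS is a linear solve. The total number of operations is therefore polynomial in $M$. ∎

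### D. The necessary number of samples

A standard information-theoretic argument shows that the order in (7) cannot be improved. Let $D>1$, and let the amplitudes be independent and uniform on $[-D,-1]\cup[1,D]$. Let $e$ be white Gaussian noise, independent of $c$, with variance $\sigma^2K/(2M)$ per entry. This noise satisfies (6) w.h.p.

**Theorem 2.** *In this model, fix $B\ge1$ and let $0<\sigma\le1/\log M$. Suppose that some estimator satisfies $\|\hat c-c\|\le B\sigma\sqrt K$ with probability at least $1/2$. Then, for large $M$,*

$$M_A\ge\frac KC\Big(1+\frac{\log M}{\log(1/\sigma)}\Big).$$

*Proof.* The signs are independent, so $\mathbb E(Uc)_m^2\le D^2K/N$ at every node. The vector $Ue$ is also white Gaussian noise. Hence the mutual information between $c$ and the data is at most

$$\tfrac12M_A\log(1+C/\sigma^2)\le2M_A\log(1/\sigma).$$

Let $P_*$ be the largest probability that $c$ lies in a fixed ball of radius $B\sigma\sqrt K$. By Fano's inequality, the mutual information is at least $\frac12\log(1/P_*)-\log2$.

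Conditioning on the support and comparing volumes gives $P_*\le(CB\sigma)^K$. Moreover, the supports of two signals in the same ball differ in at most $4B^2\sigma^2K\le K/2$ places. Hence $P_*\le2^K(K/N)^{K/2}$. Together these bounds give

$$\log(1/P_*)\ge K\big(\log M+\log(1/\sigma)\big)/C,$$

and the theorem follows. ∎

## V. EXAMPLES

The examples below are consequences of the theorems under the model of Section II-B. No simulations are reported.

***Example 1:*** Let $\sigma=0$ and $K=\lfloor\sqrt M\rfloor$. The uniform bound of [3] exceeds the signal length, and the threshold model of [1] predicts order $\sqrt M\log M$. Theorem 1 gives exact reconstruction w.h.p. from $O(\sqrt M)$ samples. This is a constant multiple of the number of unknown amplitudes.

***Example 2:*** Take the model of Theorem 2 with $\sigma=M^{-a}$, for any fixed $a>0$. Then $\Theta(K)$ samples are necessary and sufficient for relative error $O(\sigma)$ with probability $0.99$. If also $\sigma^3K\to0$, then w.h.p. no component has order below $\sigma^3M$, and the whole support is recovered.

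***Example 3:*** In the same model, let $\sigma=(\log M)^{-a}$ with a fixed $a\ge C_0$. The required number of samples is $\Theta(K\log M/\log\log M)$, both for polynomial-time algorithms and for unrestricted estimators.

## VI. CONCLUSION

The disturbance caused by missing samples in the Hermite domain has a triangular structure, determined by the turning points. A detector that follows this structure removes the logarithmic factor from the number of uniformly random samples. In the model of Section II-B, with noise below a fixed negative power of $\log M$, polynomial-time reconstruction attains the information-theoretic sample count up to a constant factor.

The result is asymptotic, and the constants in its proof are too large for direct practical use. It holds for most supports rather than for all, and it assumes a bounded amplitude ratio and a band limit $\beta<1$. The sharp constant, unbounded amplitude ratios and the full band $\beta=1$ are not settled here.
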